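# Exactly Gaussian Minibatch Noise at the Optimal Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch MCMC methods are often designed as if a minibatch mean were exactly normal. We determine how many samples it takes to make this true. Consider i.i.d. draws from an unknown law on a known compact symmetric set $K\subset\mathbb R^d$, whose mean $\mu$ obeys a known bound $\max_{x\in K}\langle x,\mu\rangle\le B$. We construct a sequential procedure whose output is exactly $\mathcal N(\mu,I)$. Its expected batch size is at most a universal constant times $\|\Sigma\|+w(K)+B$, where $\|\Sigma\|$ is the top eigenvalue of the unknown covariance and $w(K)$ is the Gaussian width. For $B$ in its nontrivial range, we prove a matching lower bound at every law that meets the mean bound with a factor of two to spare. For Euclidean balls of any dimension, the coefficient of $\|\Sigma\|$ can be brought arbitrarily close to one. Given gradient and smoothness bounds, this yields exact minibatch simulation of full-data Langevin steps, with or without a Barker test. Cost is counted in samples only.

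## 1 INTRODUCTION

Each step of Markov chain Monte Carlo (MCMC) on a large dataset requires an average over the data. For a Metropolis-Hastings (M-H) test this is a log likelihood ratio, and for a Langevin proposal it is a gradient. Seita et al. (2017) showed how to use a minibatch average without driving its noise to zero. The Barker test adds logistic noise to the log ratio anyway, so the minibatch can supply a normal part of that noise and a correction variable can supply the rest. The batch need only bring the variance below one.

Their test is approximate for three reasons. A minibatch mean is not normal. Its variance has to be estimated. Finally, the logistic law has no normal convolution factor, since its characteristic function $\pi s/\sinh(\pi s)$ decays only exponentially. Seita et al. name Langevin and Hamiltonian proposals as their priority for future work. There the statistic is a vector, and a whole covariance matrix is unknown.

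These difficulties lead to one question. *How many samples from an unknown distribution does it take to produce its mean plus exactly standard Gaussian noise?* We call a procedure that does this a **Gaussian factory**. Given one, any algorithm that sees the data only through averages with added Gaussian noise can run on minibatches with no change in its law.

For samples in a known compact symmetric set $K$, with a known bound $B$ on $\max_{x\in K}\langle x,\mu\rangle$, the answer has order

$$\|\Sigma\|+w(K)+B. \tag{1}$$

The first term is the variance condition of Seita et al. It involves only the top eigenvalue of $\Sigma$, whereas averaging until the mean squared error is one takes $\operatorname{tr}\Sigma$ samples. The other two terms are the price of exactness. Our contributions are:

- A factory that attains (1) in every dimension, with no logarithmic factor and no knowledge of $\Sigma$ (Theorem 2).
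- A matching lower bound at each individual law that meets the mean bound with a factor of two to spare, for $B\le\max_K|x|^2$ (Theorem 1).
- For Euclidean balls, a factory whose leading term is $(1+\eta)\|\Sigma\|$ for any $\eta>0$ (Theorem 3).
- Exact minibatch simulation of the full-data Langevin step under gradient bounds, and of its Barker adjustment under further smoothness and step size conditions (Section 6).

## 2 PRELIMINARIES

Normality of the noise is assumed by the penalty method (Ceperley and Dewing, 1999) and by the test of Korattikara et al. (2014). It also underlies the use of the Barker function suggested by Bardenet et al. (2017) and developed by Seita et al.

Exact minibatch methods instead use Poisson auxiliary variables and known bounds (Zhang and De Sa, 2019; Zhang et al., 2020; Prado et al., 2024). Yuan and Wang (2024) add gradient-based proposals. These methods preserve the stationary distribution but change the transition kernel. Our goal is to reproduce a prescribed Gaussian law in a single step.

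### 2.1 NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $G$ for a standard Gaussian vector and $\phi$ for its density. The letter $C$ denotes universal constants that may change between occurrences.

Let $K\ne\{0\}$ be a nonempty compact subset of $\mathbb R^d$ with $K=-K$. Put

$$h(y)=\max_{x\in K}\langle x,y\rangle,\qquad L=\max_{x\in K}|x|,\qquad w=w(K)=\mathbb E\,h(G).$$

Then $h$ is an $L$-Lipschitz seminorm, and $L^2\le(\pi/2)w^2$.

A law $P$ on $K$ has mean $\mu$, covariance $\Sigma$ and second moment $S=\Sigma+\mu\mu^\top$. For $B>0$, let $\mathcal P(K,B)$ be the set of laws on $K$ with $h(\mu)\le B$. Since $|\mu|^2=\mathbb E\langle X,\mu\rangle\le B$, we have $\|S\|\le\|\Sigma\|+B$. When $B\ge L^2$, the class contains every law on $K$. For the ball of radius $L$, the bound $|\mu|\le R$ corresponds to $B=LR$, and $w\asymp L\sqrt d$.

A *factory* for $\mathcal P(K,B)$ is a randomized sequential procedure. It reads $b$ i.i.d. samples from $P$, where $b$ is an almost surely finite stopping time, and outputs $Y\sim\mathcal N(\mu,I)$ for every $P$ in the class. It knows $K$ and $B$ and has no other access to $P$. For a dataset, this means sampling with replacement. The cost is $\mathbb E\,b$. Computation and sampling from fully specified distributions are exact and free. Another target covariance $\Gamma\succ0$ is obtained by applying a factory to $\Gamma^{-1/2}X$.

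A *batch at rate $\lambda$* consists of a Poisson$(\lambda)$ number of samples. It is a Poisson process with intensity $\lambda P$. We use the standard density, exponential and Mecke formulas for such processes (Last and Penrose, 2017).

### 2.2 A LOWER BOUND AT EVERY INSTANCE

**Theorem 1.** *Let $0<B\le L^2$. Every factory for $\mathcal P(K,B)$ satisfies*

$$\mathbb E_P\,b\ \ge\ \max\{\|\Sigma\|,\ w,\ B/8\}$$

*at every $P$ with $h(\mu)\le B/2$. If $B=L^2$, this holds at every law $P$ on $K$.*

*Proof.* See Appendix A.1.

The first term is the sequential Cramér–Rao bound (Wolfowitz, 1947). The other two persist even when $P$ is a point mass, because the factory must allow for rare values that it has not seen. In particular, some global bound on the samples is unavoidable.

### 2.3 RELATED SIMULATION METHODS

Bernoulli factories transform coins of unknown bias exactly (Keane and O'Brien, 1994; Nacu and Peres, 2005), and we use one as a subroutine. Lou et al. (2024) use signed kernels to give approximate reductions between location families whose noise laws are known.

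The closest result for unknown vector noise is due to Chen et al. (2026). They sample Gaussian tilts from light-tailed stochastic gradients, to total variation error $\delta$, with polylogarithmic dependence on $1/\delta$. For a linear tilt this is an approximate version of our problem. Their method needs batch means that are accurate in Euclidean norm, so its cost involves $\operatorname{tr}\Sigma$. Vence-Nogueira (2026) samples Gaussian tilts exactly, from noiseless function values.

## 3 AN EXACT GAUSSIAN FACTORY

We start from a Gibbs step that preserves $\mathcal N(\mu,I)$. Running it appears to require a draw from the law that we want. We show that a much noisier Gaussian observation of $\mu$ usually suffices, and we obtain that observation recursively. Revealing only part of a stationary input is an idea from perfect simulation (Propp and Wilson, 1996; Anand and Jerrum, 2022).

A *call at precision $t$* runs the factory on fresh samples $\sqrt t\,X$, with parameters $(\sqrt t\,K,tB)$. It should return a draw from $\mathcal N(\sqrt t\,\mu,I)$.

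### 3.1 A POISSON GIBBS STEP

The following is the Poisson-minibatching identity of Zhang and De Sa (2019), applied to a Gaussian target.

**Lemma 1.** *Let $\lambda\ge2H>0$ and $y_0\sim\mathcal N(\mu,I)$. If $h(y_0)>H$, set $Y=y_0$. Otherwise draw a Poisson process $\xi$ with intensity $(\lambda+\langle x,y_0\rangle)P(dx)$, and then draw $Y$ with density proportional to*

$$\phi(y)\,\mathbf 1\{h(y)\le H\}\prod_{x\in\xi}\bigl(1+\langle x,y\rangle/\lambda\bigr). \tag{2}$$

*Then $Y\sim\mathcal N(\mu,I)$.*

*Proof.* See Appendix A.2.

The density (2) does not involve $P$. To use it, we must decide whether $h(y_0)\le H$ and generate $\xi$, usually without knowing $y_0$.

### 3.2 SPLITTING THE NOISE

Let $G_1,G_2,\dots$ be independent standard Gaussian vectors. For $\kappa\ge5$, define

$$Z=\sum_{k\ge1}2^{-k/2}G_k,\qquad J=\min\{k:h(G_k)>\kappa kw\},$$

with $J=\infty$ if there is no such $k$. Set

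$$y_0=\begin{cases}\mu+Z,&J=\infty,\\ \sum_{k\le J}2^{-k/2}G_k+2^{-J/2}Y',&J<\infty,\end{cases} \tag{3}$$

where $Y'$ is a fresh draw from $\mathcal N(2^{J/2}\mu,I)$.

**Lemma 2.** *We have $y_0\sim\mathcal N(\mu,I)$. If $J=\infty$, then $h(y_0)\le B+9\kappa w$. The sum $\sum_k2^k\Pr(J=k)$ is at most $1/50$, and it tends to zero as $\kappa\to\infty$, uniformly in $K$ and $d$.*

*Proof.* See Appendix A.3.

Thus we either know $y_0$, or we know both $y_0-\mu$ and a bound on $h(y_0)$.

### 3.3 COINS FROM A WEAK OBSERVATION

**Lemma 3.** *There are a universal constant $\tau$ and a procedure with the following property. For any unknown $u\in[-\frac12,\frac12]$, it reads $T$ independent $\mathcal N(u,1)$ variables and returns a coin with success probability $(1+u)/2$. Moreover, $\mathbb E\,e^{T/\tau}\le2$.*

A *probe along $a\in\mathbb R^d$* is a variable with law $\mathcal N(\langle a,\mu\rangle,1)$, conditionally on the earlier probes and on the randomness used to choose the directions. Many probes can share one Gaussian vector, by the splitting identity used in data fission (Leiner et al., 2025).

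**Lemma 4.** *Fix $t>0$. Probes along adaptively chosen directions $a_1,\dots,a_m$ can be generated online from $\lceil\|\sum_ja_ja_j^\top\|/t\rceil$ independent draws from $\mathcal N(\sqrt t\,\mu,I)$.*

*Proofs.* See Appendix A.4.

> **Algorithm 1: Gaussian factory.** The inputs are $K$ and $B$, and $C_0\ge2$ is a large universal constant.
>
> 1. Set $H=45w+B$. Draw a batch at rate $H$ and form $M_0=\sum xx^\top$ over it. Set $\lambda=C_0(H+\|M_0\|/H)$.
> 2. Draw $(G_k)$ and $J$, with $\kappa=5$.
> 3. If $J<\infty$, compute $y_0$ in (3) by a call at precision $2^J$. If this gives $h(y_0)>H$, return $y_0$.
> 4. Draw a fresh batch at rate $2\lambda$. Form $\xi$ by keeping each point $x$ independently with probability $\frac12(1+\langle x,y_0\rangle/\lambda)$.
>    - If $J<\infty$, this probability is known.
>    - If $J=\infty$, use Lemma 3. Each of its inputs is $\langle x,Z\rangle/\lambda$ plus a probe along $x/\lambda$. Generate the probes for the whole batch by Lemma 4, using calls at precision $1/100$.
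> 5. Return a draw from (2).

**Theorem 2.** *For every $K$ as in Section 2.1 and every $B>0$, Algorithm 1 is a factory for $\mathcal P(K,B)$. At every $P$ in this class,*

$$\mathbb E_P\,b\le C\bigl(\|\Sigma\|+w+B\bigr).$$

The proof is in Section 5. By Theorem 1, this order is optimal. With no information about the mean we take $B=L^2$, and the optimal cost is then $\Theta(L^2+w)$ at every law on $K$.

## 4 THE CORRECTION POLYNOMIAL

When the variance term dominates, a second construction removes the constant factor for Euclidean balls.

**Theorem 3.** *For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. For all $d$, $L$ and $R>0$, the laws with $|X|\le L$ and $|\mu|\le R$ admit a factory with*

$$\mathbb E_P\,b\le(1+\eta)\|\Sigma\|+C_\eta L(\sqrt d+R).$$

For example, suppose it is known that $|X|\le2\sqrt d$ and $|\mu|\le2\sqrt{d/n}$. Consider a law with $\Sigma=I$ and $|\mu|\le\sqrt{d/n}$. An exact draw from $\mathcal N(\mu,I/n)$ then costs $(1+\eta)n+O_\eta(d\sqrt n)$ samples, and Theorem 1 gives the lower bound $\max\{n,\Omega(d\sqrt n)\}$. So the central limit theorem can be made exact at no leading-order cost when $n\gg d^2$. When $n\ll d^2$, no factory uses $O(n)$ samples.

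For a finite multiset $\xi$ of vectors, write $u_\xi=\sum_{a\in\xi}a$ and $M_\xi=\sum_{a\in\xi}aa^\top$. Our correction is the real polynomial

$$W_\xi(y)=\mathbb E\prod_{a\in\xi}\bigl(1+\langle a,y+iG\rangle\bigr),$$

which is a Wick product. If $\xi$ is a batch at rate $\lambda$ divided by $\lambda$, then $\phi(y)W_\xi(y)$ is an unbiased estimate of $\phi(y-\mu)$. It can be negative, but it is positive on a large region.

**Lemma 5.** *Suppose $|a|\le\varepsilon$ for all $a\in\xi$, and $\|M_\xi\|\le1-\delta$ with $\delta\in(0,1)$. Then $\int\phi W_\xi=1$ and*

$$|W_\xi(y)|\le\delta^{-d/2}\exp\bigl(\langle u_\xi,y\rangle+(1-\delta)|y|^2/2\bigr).$$

*There is $c_\delta>0$, depending only on $\delta$, such that $W_\xi(y)>0$ whenever $\varepsilon(|y|+|u_\xi|+\sqrt d)\le c_\delta$.*

*Proof.* See Appendix A.5.

Clipping the negative part of $W_\xi$ would introduce bias. We instead truncate it in a way that changes its mean, on a ball, only by a constant factor.

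Fix $\eta\in(0,1/8]$. Starting from $\sqrt d+R$, choose

$$r,\quad r_1,\quad r_2,\quad r_3,\quad1/\varepsilon$$

in this order. Each is a sufficiently large multiple of its predecessor, and the multiples depend only on $\eta$. Put $p=\varepsilon r$. For a multiset $\omega$ with $\#\omega$ points, define

$$\psi(\omega)=\mathbb E\prod_{a\in\omega}(1-p+i\langle a,G\rangle)=(1-p)^{\#\omega}\,W_{\omega/(1-p)}(0).$$

Expanding the product over subsets of indices gives

$$W_\xi(y)=\sum_{\omega\subseteq\xi}\psi(\omega)\prod_{a\in\xi\setminus\omega}(p+\langle a,y\rangle). \tag{4}$$

Call $\omega$ *regular* if $\|M_\omega\|\le1-2\eta$ and $|u_\omega|\le r_1$. We keep only the regular terms:

$$g_\xi(y)=\phi(y)\mathbf 1\{|y|\le r\}\sum_{\omega\subseteq\xi\text{ regular}}\psi(\omega)\prod_{a\in\xi\setminus\omega}(p+\langle a,y\rangle),\qquad F_\xi=\int g_\xi.$$

**Lemma 6.** *If all points of $\xi$ have norm at most $\varepsilon$, then $g_\xi\ge0$ and $F_\xi\le1+\eta$.*

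**Lemma 7.** *Let $P$ be as in Theorem 3, and let $\xi$ be a batch at rate $\lambda\ge L/\varepsilon$ divided by $\lambda$. Then*

$$\mathbb E\,g_\xi(y)=\alpha\,\phi(y-\mu)\mathbf 1\{|y|\le r\}$$

*for a number $\alpha\ge0$ that does not depend on $y$. If $\|S\|\le(1-3\eta)\lambda$, then $\mathbb E\,F_\xi\ge1-2\eta$.*

*Proofs.* See Appendices A.6 and A.7.

## 5 ANALYSIS

We first bound the precision that Algorithm 1 asks of its recursive calls. We then prove Theorems 2 and 3.

### 5.1 A MATRIX BOUND

The next lemma is what keeps logarithms out of Theorem 2. It is a weighted variant of the inequality of Rudelson (1999), close to the dimension-free bounds of van Handel (2018).

**Lemma 8.** *Give the points $x$ of a batch at rate $\lambda$ independent marks $T_x\ge0$, whose laws may depend on $x$. If $\mathbb E[e^{T_x}-1\mid x]\le s$, then*

$$\mathbb E\Bigl\|\sum_xT_x\,xx^\top\Bigr\|\le s\lambda\|S\|+Cw^2.$$

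*Proof.* See Appendix A.8.

### 5.2 ONE LEVEL OF THE RECURSION

Give a call at precision $t$ the weight $c(t)=t(\|S\|+B)+\sqrt t\,w$.

**Lemma 9.** *Run Algorithm 1 at precision $t$, and answer its calls by fresh exact Gaussians. Then its output is exact. For a universal constant $C_1$:*

1. *it reads at most $C_1c(t)$ samples in expectation;*
2. *the expected total weight of its calls is at most $c(t)/4$;*
3. *the expected number of its calls is at most $1/50+C_1c(t)$.*

*Proof.* By scaling, take $t=1$. The vector $y_0$ is $\mathcal N(\mu,I)$ and independent of $\lambda$. By Lemma 2, Step 4 is reached exactly when $h(y_0)\le H$, and then $|\langle x,y_0\rangle|/\lambda\le1/2$ on $K$. Lemmas 3 and 4 show that the thinning coins are conditionally independent and have the stated probabilities. Lemma 1 therefore gives exactness.

Lemma 8 with $T_x=1$ gives $\mathbb E\|M_0\|\le2H\|S\|+Cw^2$. Hence $\mathbb E\lambda\le CC_0c(1)$, which proves the first claim.

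We also need $\lambda$ to be large enough on average. Let $v$ be a top unit eigenvector of $S$, and put $V=v^\top M_0v\le\|M_0\|$. Since $\langle x,v\rangle^2\le L^2\le H^2$, the Mecke formula gives

$$\mathbb E\frac{H\|S\|}{H^2+V}\le H\int\mathbb E\frac{\langle x,v\rangle^2}{\langle x,v\rangle^2+V}\,P(dx)=\Pr(V>0)\le1,$$

where $0/0=0$. Thus $\mathbb E[\|S\|/\lambda]\le1/C_0$.

When $J=\infty$, let $T_x$ be the number of probes used for the point $x$, and put $M=\lambda^{-2}\sum_xT_xxx^\top$. Otherwise put $M=0$. Apply Lemma 8 to the marks $T_x/\tau$, conditionally on $\lambda$ and $(G_k)$. For large $C_0$,

$$\mathbb E\|M\|\le\tau\,\mathbb E\Bigl[\frac{2\|S\|}{\lambda}+\frac{Cw^2}{\lambda^2}\Bigr]\le\tau\Bigl(\frac2{C_0}+\frac C{C_0^2}\Bigr)\le\frac1{100}.$$

Step 4 makes $\nu=\lceil100\|M\|\rceil$ calls, so $\mathbb E\nu\le2$. Each has weight at most $c(1)/10$. Since $c(2^k)\le2^kc(1)$, Step 3 contributes expected weight at most $c(1)/50$. This proves the second claim.

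Step 3 makes a call with probability at most $1/50$. Also $\nu=0$ if the batch is empty, and $\mathbb E[T_x\mid x,Z,\lambda]\le\tau$. Therefore

$$\mathbb E\nu\le2\,\mathbb E\lambda+100\,\mathbb E\operatorname{tr}M\le2\,\mathbb E\lambda+200\tau L^2/H\le C_1c(1).$$

This proves the third claim. ∎

### 5.3 TERMINATION AND EXACTNESS

*Proof of Theorem 2.* Place the original run at depth zero. For $m\ge1$, let $\mathcal A_m$ be the algorithm in which calls at depth $m$ are answered by an exact Gaussian oracle.

By induction on $m$, at all precisions simultaneously, $\mathcal A_m$ halts almost surely and is exact. Indeed, each call uses fresh randomness and its parent sees only its output. The parent therefore behaves as in Lemma 9, and makes finitely many calls.

Applying Lemma 9 at the start of each call shows that the expected total weight at depth $k$ is at most $4^{-k}c(1)$. So $\mathcal A_m$ reads at most $\frac43C_1c(1)$ samples in expectation.

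Next use the weight $\Psi(t)=1+4C_1c(t)$. The calls made directly by a run at precision $t$ have expected total $\Psi$-weight at most $1/50+2C_1c(t)\le\Psi(t)/2$. Since $\Psi\ge1$, the oracle in $\mathcal A_m$ is consulted with probability at most $2^{-m}\Psi(1)$.

Outside that event, Algorithm 1 coincides with $\mathcal A_m$. Letting $m\to\infty$ proves that it halts almost surely and is exact. Monotone convergence gives $\mathbb E\,b\le\frac43C_1c(1)$, and $c(1)\le\|\Sigma\|+w+2B$. ∎

### 5.4 THE LEADING CONSTANT

*Proof of Theorem 3.* We first sample $\mathcal N(\mu,I)$ conditioned on $|y|\le r$. Put $n_0=L/\varepsilon$, and repeat the following trial independently until it accepts.

1. Draw a batch at rate $n_0$. Set $\widehat S=n_0^{-1}\sum xx^\top$ and $\lambda=(\|\widehat S\|+n_0)/(1-4\eta)$.
2. Draw a fresh batch at rate $\lambda$, and divide it by $\lambda$ to obtain $\xi$.
3. With probability $F_\xi/(1+\eta)$, accept and output a draw from $g_\xi/F_\xi$.

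Lemma 6 makes the last step valid. By Lemma 7, the accepted output has the required conditional law, whatever value $\lambda$ takes.

Lemma 8 with $T_x=\eta$ gives

$$\mathbb E\|\widehat S\|\le(1+\eta)\|S\|+C\varepsilon^2d\,n_0/\eta\le(1+\eta)\|S\|+n_0.$$

For a top unit eigenvector $v$ of $S$, the variable $v^\top\widehat Sv$ has mean $\|S\|$ and variance at most $\varepsilon^2n_0\|S\|$. By Chebyshev's inequality, it deviates by more than $\eta(\|S\|+n_0)$ with probability at most $\varepsilon^2/(4\eta^2)\le\eta$. Otherwise $\|\widehat S\|+n_0\ge(1-\eta)\|S\|$, which implies $\|S\|\le(1-3\eta)\lambda$.

A trial therefore accepts with probability at least $(1-\eta)(1-2\eta)/(1+\eta)$. By Wald's identity, the conditional draw costs at most $(1+C\eta)(\|S\|+3n_0)$ samples in expectation.

To remove the conditioning, use (3) with $r\ge R+9\kappa\sqrt d$. If $J<\infty$, obtain $y_0$ from Theorem 2, and return it if $|y_0|>r$. In all other cases $|y_0|\le r$, and we return an independent conditional draw. The output is exactly $\mathcal N(\mu,I)$.

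For $\kappa$ large in terms of $\eta$, Lemma 2 bounds the added expected cost by $\eta(\|\Sigma\|+L\sqrt d+LR)$. Finally, use $\|S\|\le\|\Sigma\|+LR$ and $n_0\le C_\eta L(\sqrt d+R)$, and replace $\eta$ by a small multiple of itself. ∎

## 6 APPLICATIONS TO MCMC

### 6.1 THE BARKER TEST

**Corollary 1.** *Suppose i.i.d. estimates of a log acceptance ratio $\Delta$ are unbiased, lie in $[-L,L]$ and have unknown variance $\sigma^2$. Suppose $|\Delta|\le R$, with $L$ and $R$ known. Then one can accept with probability exactly $(1+e^{-\Delta})^{-1}$, using at most $C(\sigma^2+L+LR)$ estimates in expectation.*

*Proof.* Let $V$ have the Kolmogorov distribution, independently of a scalar $G$. Then $2VG$ is logistic (Andrews and Mallows, 1974). Draw $V$, make a call at precision $t=(2V)^{-2}$, and accept if its output is positive. This has probability $\Pr(\Delta+2VG>0)$, as required. We have $\mathbb E\,t<\infty$, since $\Pr(V\le x)=O(x^{-1}e^{-\pi^2/(8x^2)})$ as $x\to0$. Theorem 2 gives the cost. ∎

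### 6.2 LANGEVIN PROPOSALS

Write the log target as $N^{-1}\sum_{i=1}^N\ell_i(\theta)$ plus a constant. Fix the current state $\theta$ and a step size $\gamma$. Let $X_i=\frac\gamma2\nabla\ell_i(\theta)$ have mean $\mu$ and covariance $\Sigma$ for uniformly random $i$. The full-data Langevin proposal is $\theta'=\theta+\gamma Y$ with $Y\sim\mathcal N(\mu,I)$.

**Corollary 2.** *Suppose bounds $\max_i|X_i|\le L$ and $|\mu|\le R$ are known at the current state.*

1. *The full-data Langevin proposal can be drawn exactly, with expected batch size at most $(1+\eta)\|\Sigma\|+C_\eta L(\sqrt d+R)$.*
2. *Suppose also that every $\nabla\ell_i$ is $\beta$-Lipschitz and $\gamma^2\beta\le d^{-1/2}$. Then this proposal, followed by its full-data Barker test, can be simulated exactly with expected batch size at most*

$$C(1+R^2/d)^2\bigl(\|\Sigma\|+L\sqrt d+d\bigr).$$

*Proof.* The first part is Theorem 3. For the second, see Appendix A.9.

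If such bounds are available at every state, the minibatch chain has the same path law as the full-data chain. Its mixing time and asymptotic variances are then unchanged.

To illustrate the scaling, suppose $\beta=O(N)$, $|\nabla\ell_i|=O(N\sqrt d)$ and $\|\operatorname{Cov}\nabla\ell_i\|=O(N^2)$. Take an admissible $\gamma^2\asymp1/(N\sqrt d)$, and suppose $R\le\sqrt d$ and $N\ge d^{5/2}$. An adjusted step then reads $O(N/\sqrt d)$ points. Under the same assumptions, $\operatorname{tr}\Sigma$ can be of order $N\sqrt d$.

## 7 CONCLUSIONS AND DISCUSSIONS

Bounded minibatch noise of unknown law can be converted into exactly Gaussian noise. Given a bound on the mean, the optimal batch size is set by that bound, the top eigenvalue of the covariance and the Gaussian width of the range.

We have not proved that the coefficient of $\|\Sigma\|$ can approach one for every $K$ while the remainder stays $O_\eta(w+B)$. We also make no claim about running time. The constants are large, and efficient implementations of the internal sampling steps remain to be developed.

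# Appendix

## A PROOFS OF LEMMAS, THEOREM 1 AND COROLLARY 2

### A.1 PROOF OF THEOREM 1

Assume $\mathbb E_P\,b<\infty$. Let $P'$ be a law in the class with mean $\mu'$. Suppose $P'\ge\rho P$ for a function $\rho$ bounded away from zero and infinity. Summing over the values of $b$ gives, for every Borel set $E$,

$$\Pr\nolimits_{P'}(Y\in E)\ge\mathbb E_P\Bigl[\mathbf 1\{Y\in E\}\prod_{j\le b}\rho(X_j)\Bigr].$$

By exactness, $\mathbb E_P[\prod_{j\le b}\rho(X_j)\mid Y]\le\phi(Y-\mu')/\phi(Y-\mu)$. Jensen's inequality then gives, almost surely,

$$\mathbb E_P\Bigl[-\sum_{j\le b}\log\rho(X_j)\Bigm|Y\Bigr]\ge\tfrac12|\mu'-\mu|^2-\langle\mu'-\mu,Y-\mu\rangle. \tag{5}$$

We apply this to three perturbations of $P$. They stay in the class because $h(\mu)\le B/2$, or automatically when $B=L^2$.

*Variance.* Let $v$ be a top unit eigenvector of $\Sigma$. Take $\rho(x)=1+q\langle x-\mu,v\rangle$ and $P'=\rho P$, with $q$ small. Then $\mu'-\mu=q\|\Sigma\|v$. Taking expectations in (5) and using Wald's identity,

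$$\mathbb E\,b\,\bigl(q^2\|\Sigma\|/2+O(q^3)\bigr)\ge q^2\|\Sigma\|^2/2.$$

Letting $q\to0$ gives $\mathbb E\,b\ge\|\Sigma\|$.

*Width.* For $x\in K$, take $P'=(1-q)P+q\delta_x$ and $\rho=1-q$. Divide (5) by $q$ and let $q\to0$ along a sequence. This gives

$$\mathbb E[b\mid Y]\ge\langle\mu-x,Y-\mu\rangle.$$

The bound holds simultaneously for $x$ in a countable dense subset of $K$. Hence $\mathbb E[b\mid Y]\ge h(Y-\mu)+\langle\mu,Y-\mu\rangle$. Taking expectations gives $\mathbb E\,b\ge w$.

*Mean bound.* Use the same mixture with $q=B/(2L^2)\le1/2$. By symmetry of $K$, choose $x$ with $|x|=L$ and $\langle x,\mu\rangle\le0$. If $h(\mu)\le B/2$, then $h(\mu')\le B/2+qL^2=B$. Also $|\mu'-\mu|\ge qL$ and $-\log(1-q)\le2q$. Taking expectations in (5) gives $\mathbb E\,b\ge qL^2/4=B/8$. ∎

### A.2 PROOF OF LEMMA 1

Work on the event $h(y_0)\le H$. With respect to Lebesgue measure times the law of a batch at rate $\lambda$, the pair $(y_0,\xi)$ has density

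$$\phi(y-\mu)e^{-\langle\mu,y\rangle}\prod_{x\in\xi}\Bigl(1+\frac{\langle x,y\rangle}\lambda\Bigr)=e^{-|\mu|^2/2}\phi(y)\prod_{x\in\xi}\Bigl(1+\frac{\langle x,y\rangle}\lambda\Bigr).$$

So (2) is proportional to the conditional density of $y_0$ given $\xi$ and this event. Resampling from it preserves the law of $y_0$. ∎

### A.3 PROOF OF LEMMA 2

We have $Z\sim\mathcal N(0,I)$. The event $J=k$ depends only on $G_1,\dots,G_k$. Given these vectors, $\mu+\sum_{j>k}2^{-j/2}G_j$ has law $\mathcal N(\mu,2^{-k}I)$, as does $2^{-k/2}Y'$. Thus $y_0$ has the law of $\mu+Z$.

If $J=\infty$, then $h(Z)\le\kappa w\sum_kk2^{-k/2}\le9\kappa w$.

Gaussian concentration gives $\Pr(h(G)>w+s)\le e^{-s^2/(2L^2)}$. Since $2L^2\le\pi w^2$,

$$\sum_k2^k\Pr(J=k)\le\sum_k2^ke^{-(\kappa k-1)^2/\pi}.$$

The right side is below $0.013$ at $\kappa=5$ and decreases to zero. ∎

### A.4 PROOFS OF LEMMAS 3 AND 4

*Lemma 3.* We use Theorem 2 and Proposition 21 of Nacu and Peres (2005). If $f$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then $q$-coins can simulate an $f(q)$-coin there. The number of inputs has an exponential tail, uniformly on the interval.

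The signs of our inputs are coins with $q=\Phi(u)$, where $\Phi$ is the normal CDF. Apply the result to $f(q)=(1+\Phi^{-1}(q))/2$ on $[\Phi(-\frac12),\Phi(\frac12)]$, and take $\tau$ large. ∎

*Lemma 4.* We maintain a matrix $Q\succeq0$ and a hidden vector $V$. The invariant is that $V\sim\mathcal N(Q\mu,Q)$, conditionally on the probes and directions so far. Initially both are zero.

Suppose a direction $a$ is requested. Until $aa^\top\preceq Q$, draw $Y\sim\mathcal N(\sqrt t\,\mu,I)$ and replace $(V,Q)$ by $(V+\sqrt t\,Y,\ Q+tI)$. This preserves the invariant.

Now $a$ is in the range of $Q$ and $a^\top Q^+a\le1$, where $Q^+$ is the pseudoinverse. With a fresh standard normal $g$, return

$$U=a^\top Q^+V+\sqrt{1-a^\top Q^+a}\;g.$$

Conditionally on the past, $U\sim\mathcal N(\langle a,\mu\rangle,1)$ and $\operatorname{Cov}(V,U)=a$. Hence $V'=V-aU$ is independent of $U$, with law $\mathcal N(Q'\mu,Q')$ for $Q'=Q-aa^\top$. Continue with $(V',Q')$.

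After $k$ draws, $Q=ktI-\sum_ja_ja_j^\top$. A draw is made only when needed to keep this matrix positive semidefinite, which gives the stated count. ∎

### A.5 PROOF OF LEMMA 5

For an independent standard Gaussian $y$, the law of $y+iG$ is invariant under multiplication by unit complex numbers. The mean of a polynomial in $y+iG$ is therefore its constant term. This gives $\int\phi W_\xi=1$.

The upper bound follows from $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and $\mathbb E\,e^{G^\top M_\xi G/2}\le\delta^{-d/2}$.

For positivity, consider the ball $|z|\le2(|y|+|u_\xi|)/\delta$ in $\mathbb R^d$. On it, $|\langle a,z\rangle|\le2c_\delta/\delta$. For small $c_\delta$, the map

$$z\mapsto y-\sum_{a\in\xi}\frac a{1+\langle a,z\rangle}$$

has derivative of norm at most $1-\delta/2$ on this ball. It sends $0$ to $y-u_\xi$, so it maps the ball into itself and has a fixed point $z$. Put $\tilde a=a/(1+\langle a,z\rangle)$. Then

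$$\sum\tilde a=y-z,\qquad|\tilde a|\le2\varepsilon,\qquad\Bigl\|\sum\tilde a\tilde a^\top\Bigr\|\le1-\delta/2.$$

In the Gaussian integral defining $W_\xi(y)$, shift the contour by $i(y-z)$. The integrand is a polynomial times a Gaussian, so this is allowed. We obtain

$$W_\xi(y)=e^{|y-z|^2/2}\prod_a(1+\langle a,z\rangle)\cdot\mathbb E\prod_a(1+i\langle\tilde a,G\rangle)e^{-i\langle\tilde a,G\rangle}.$$

This is a positive multiple of $\mathbb E_\nu\cos\Theta$, where

$$\nu(ds)\propto\phi(s)\prod_a\bigl(1+\langle\tilde a,s\rangle^2\bigr)^{1/2}ds,\qquad\Theta(s)=\sum_a\bigl(\arctan\langle\tilde a,s\rangle-\langle\tilde a,s\rangle\bigr).$$

The second derivative of $\frac12\log(1+x^2)$ is at most one. So the negative log density of $\nu$ has Hessian at least $(\delta/2)I$. The inequality of Brascamp and Lieb (1976) then gives $\operatorname{Var}_\nu f\le(2/\delta)\,\mathbb E_\nu|\nabla f|^2$.

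The measure $\nu$ is even. Applying the inequality to $\langle\tilde a,s\rangle$ and to its square yields $\mathbb E_\nu\langle\tilde a,s\rangle^4\le5(2/\delta)^2|\tilde a|^4$.

The function $\Theta$ is odd, and $|\nabla\Theta|^2\le\sum_a\langle\tilde a,s\rangle^4$ because $\|\sum\tilde a\tilde a^\top\|\le1$. Using $\sum|\tilde a|^2\le d$,

$$\mathbb E_\nu\Theta^2\le5(2/\delta)^3\sum_a|\tilde a|^4\le20(2/\delta)^3\varepsilon^2d<2$$

for small $c_\delta$. Hence $\mathbb E_\nu\cos\Theta\ge1-\frac12\mathbb E_\nu\Theta^2>0$. ∎

### A.6 PROOF OF LEMMA 6

Suppose $\omega\subseteq\xi$ and $\|M_\omega\|\le1-\eta$. Since $p$ is small, Lemma 5 applies to $\omega/(1-p)$ with $\delta=\eta/2$ and norm bound $2\varepsilon$. It gives

$$|\psi(\omega)|\le(1-p)^{\#\omega}e^{r^2},\qquad\text{and}\qquad\psi(\omega)>0\ \text{ if }|u_\omega|\le r_3. \tag{6}$$

For $|y|\le r$, every factor $p+\langle a,y\rangle$ is nonnegative. Thus $g_\xi\ge0$.

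For such $y$, and any function $f$ with $|f|\le1$ on $\xi$, we have

$$\sum_{\omega\subseteq\xi}(1-p)^{\#\omega}e^{\sum_\omega f}\prod_{a\in\xi\setminus\omega}(p+\langle a,y\rangle)\le\exp\Bigl(r|u_\xi|+(1-p)\sum_\xi f+\sum_\xi f^2\Bigr). \tag{7}$$

Indeed, the left side is the product of the nonnegative factors $1+\langle a,y\rangle+(1-p)(e^{f(a)}-1)$, and $e^f-1\le f+f^2$.

*Case 1: $\|M_\xi\|>1-\eta$ or $|u_\xi|>r_2$.* Let $v$ be a top unit eigenvector of $M_\xi$, and let $v'$ be a unit vector with $\langle v',u_\xi\rangle=|u_\xi|$. Take

$$f(a)=-4r\langle v',a\rangle-r_1^2\langle v,a\rangle^2.$$

Then $|f|\le1$ and $\sum_\xi f^2\le(32r^2+2\varepsilon^2r_1^4)\|M_\xi\|$. Every regular $\omega$ satisfies $\sum_\omega f\ge-4rr_1-(1-2\eta)r_1^2$. By (6), (7) and our choice of parameters,

$$\begin{aligned}\log F_\xi&\le r^2+4rr_1+(1-2\eta)r_1^2-r|u_\xi|-\bigl((1-p)r_1^2-32r^2-2\varepsilon^2r_1^4\bigr)\|M_\xi\|\\&\le r_1^2\Bigl(1-\tfrac{3\eta}2-\bigl(1-\tfrac\eta2\bigr)\|M_\xi\|\Bigr)-r|u_\xi|.\end{aligned}$$

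This is nonpositive if $\|M_\xi\|>1-\eta$. It is also nonpositive if $|u_\xi|>r_2\ge r_1^2/r$. So $F_\xi\le1$.

*Case 2: $\|M_\xi\|\le1-\eta$ and $|u_\xi|\le r_2$.* Now (6) applies to every subset of $\xi$. For $|y|\le r$, all terms of (4) with $|u_\omega|\le r_3$ are nonnegative.

Take a $\frac12$-net of the unit sphere with at most $5^d$ points. If $|u_\omega|>r_3$, then $\langle v,u_\omega\rangle>r_3/2$ for some $v$ in the net. Apply (7) with $f(a)=r\langle v,a\rangle$ and sum over the net. The terms of (4) with $|u_\omega|>r_3$ have total absolute value at most

$$5^d\exp\bigl(2r^2+2rr_2-rr_3/2\bigr)\le\eta/2.$$

Consequently, $F_\xi\le\eta/2+\int_{|y|\le r}\phi W_\xi$.

By Lemma 5, $W_\xi>0$ on $|y|\le r_3$ and $\int\phi W_\xi=1$. For $|y|>r_3\ge8r_2/\eta$, we have $r_2|y|-\eta|y|^2/2\le-\eta r_3^2/8-\eta|y|^2/4$. The upper bound in Lemma 5 therefore gives

$$\int_{|y|\le r}\phi W_\xi\le1+\int_{|y|>r_3}\phi|W_\xi|\le1+(2/\eta^2)^{d/2}e^{-\eta r_3^2/8}\le1+\eta/2.$$

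Thus $F_\xi\le1+\eta$. ∎

### A.7 PROOF OF LEMMA 7

For $|y|\le r$, apply the multivariate Mecke formula to the points of $\xi\setminus\omega$, and sum over their number. This gives

$$\mathbb E\,g_\xi(y)=\phi(y)\,e^{\lambda p+\langle\mu,y\rangle}\,\mathbb E[\psi(\xi)\mathbf 1\{\xi\text{ regular}\}].$$

Let $\omega$ now denote a batch at rate $(1-p)\lambda$, divided by $\lambda$. Its law has density $e^{\lambda p}(1-p)^{\#\omega}$ with respect to that of $\xi$. The first claim follows, with

$$\alpha=e^{|\mu|^2/2}\,\mathbb E[U\mathbf 1\{\omega\text{ regular}\}],\qquad U=W_{\omega/(1-p)}(0).$$

Suppose $\|S\|\le(1-3\eta)\lambda$. Use Jensen's inequality, the Poisson exponential formula and $(1+x^2)^{(1+\eta)/2}\le1+(1+\eta)x^2/2$. Since $p\le\eta$,

$$\mathbb E|U|^{1+\eta}\le\mathbb E\exp\Bigl(\frac{(1+\eta)\,G^\top SG}{2(1-p)\lambda}\Bigr)\le\eta^{-d/2}.$$

The same estimate justifies Fubini's theorem, which gives $\mathbb E\,U=\mathbb E\,e^{i\langle\mu,G\rangle}=e^{-|\mu|^2/2}$. By Hölder's inequality,

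$$|\alpha-1|\le e^{R^2/2}\eta^{-d/2}\Pr(\omega\text{ is not regular})^{\eta/(1+\eta)}. \tag{8}$$

For a unit vector $v$, the exponential formula also gives

$$\mathbb E\,e^{r_1^2v^\top M_\omega v}\le e^{r_1^2(1+\varepsilon^2r_1^2)(1-3\eta)}\le e^{r_1^2(1-11\eta/4)},\qquad\mathbb E\,e^{r_1\langle v,u_\omega\rangle/4}\le e^{r_1R/4+r_1^2/16}.$$

If $\|M_\omega\|>1-2\eta$, then $v^\top M_\omega v>1-9\eta/4$ for some $v$ in a fixed $\eta/8$-net of the sphere. Using that net for $M_\omega$ and a $\frac12$-net for $u_\omega$,

$$\Pr(\omega\text{ is not regular})\le(1+16/\eta)^de^{-\eta r_1^2/2}+5^de^{r_1R/4-r_1^2/16}.$$

Since $r_1$ is a large multiple of $\sqrt d+R$, the right side of (8) is at most $\eta$. Also $\Pr(|\mu+G|>r)\le(R^2+d)/r^2\le\eta$. Hence $\mathbb E\,F_\xi\ge(1-\eta)^2\ge1-2\eta$. ∎

### A.8 PROOF OF LEMMA 8

We use two published results.

- Talagrand (1987, Theorem 2): there are vectors $t_k$ with $|t_k|\le Cw/\sqrt{\log(k+1)}$ such that $K$ lies in the closed convex hull of $\{0,t_1,t_2,\dots\}$.
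- Tropp (2012, Corollary 3.3): for a fixed symmetric matrix $A$ and a random symmetric matrix $U$, we have $\mathbb E\operatorname{tr}e^{A+U}\le\operatorname{tr}e^{A+\log\mathbb Ee^U}$.

By Gram–Schmidt, choose an orthonormal basis with $t_k\in\operatorname{span}(e_1,\dots,e_{\min(k,d)})$ for every $k$. Define $De_j=2\log(j+1)\,e_j$. Then $D\succeq I$, $\operatorname{tr}e^{-D}\le1$ and $t_k^\top Dt_k\le\Lambda$, where $\Lambda=Cw^2$. By convexity, $x^\top Dx\le\Lambda$ on $K$.

Put $z=\Lambda^{-1/2}D^{1/2}x$, so that $|z|\le1$. Then $e^{Tzz^\top}\preceq I+(e^T-1)zz^\top$ for $T\ge0$. Since $\log A\preceq A-I$, a single marked point satisfies

$$\log\mathbb E\,e^{T_xzz^\top}\preceq s\,\mathbb E\,zz^\top.$$

Condition on the number $n$ of points in the batch. Applying Tropp's inequality $n$ times, together with monotonicity of the trace exponential, gives

$$\mathbb E\operatorname{tr}\exp\Bigl(\sum_xT_xzz^\top-sn\,\mathbb E\,zz^\top-D\Bigr)\le\operatorname{tr}e^{-D}\le1.$$

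Let $\zeta$ be the positive part of the top eigenvalue of the matrix in the exponent. Then $\mathbb E\zeta\le1$. Since $D\succeq I$,

$$\sum_xT_xzz^\top\preceq sn\,\mathbb E\,zz^\top+(1+\zeta)D.$$

Conjugating by $\Lambda^{1/2}D^{-1/2}$ gives $\sum_xT_xxx^\top\preceq snS+(1+\zeta)\Lambda I$. Take norms and expectations. ∎

### A.9 PROOF OF COROLLARY 2

Draw $Y$ by Theorem 2 and condition on it. Set $\theta'=\theta+\gamma Y$ and $X_i'=\frac\gamma2\nabla\ell_i(\theta')$. Let $\mu'$ be the mean of the $X_i'$, and put $\bar\mu=(\mu+\mu')/2$. The log proposal ratio is

$$\tfrac12|Y-\mu|^2-\tfrac12|Y+\mu'|^2=-\langle Y,\mu+\mu'\rangle+\langle\mu-\mu',\bar\mu\rangle.$$

The log acceptance ratio $\Delta$ is therefore the mean over $i$ of

$$\Delta_i=D_i+\langle X_i-X_i',\bar\mu\rangle,\qquad D_i=\ell_i(\theta')-\ell_i(\theta)-\langle Y,X_i+X_i'\rangle.$$

Put $\zeta=1+(|Y|+R)/\sqrt d$. The quantity $D_i$ is the error of the trapezoid rule along the step, so $|D_i|\le\gamma^2\beta|Y|^2/2$. Also $|X_i-X_i'|\le\gamma^2\beta|Y|/2$. The step size condition gives

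$$|D_i|\le\zeta^2\sqrt d/2,\qquad|X_i-X_i'|\le\zeta/2,\qquad|\bar\mu|\le\zeta\sqrt d.$$

Hence $|\Delta_i|\le m/2$ for the known number $m=2\zeta^2\sqrt d$.

Draw an index $i$. A probe of $\bar\mu$ along $(X_i-X_i')/m$, shifted by $D_i/m$, has law $\mathcal N(\Delta_i/m,1)$. Lemma 3 turns such probes into a $\pm m$ variable with conditional mean $\Delta_i$. Repeating with fresh indices gives i.i.d. unbiased estimates of $\Delta$. Corollary 1, with both bounds equal to $m$, performs the exact Barker test from at most $Cm^2=C\zeta^4d$ of them in expectation.

By Wald's identity, the expected number of probes is also at most $Cm^2$. Each direction has squared norm at most $\zeta^2/m^2$. By Lemma 4 with $t=1$, at most $C\zeta^2$ draws from $\mathcal N(\bar\mu,I)$ are needed in expectation.

We obtain these draws by applying Theorem 2 to $(X_i+X_i')/2$. These vectors have norm at most $L+\zeta$, and their covariance has norm at most $2\|\Sigma\|+\zeta^2$. Each draw thus costs at most $C\zeta^2(\|\Sigma\|+L\sqrt d+d)$ samples in expectation.

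Given $Y$, the test therefore costs at most $C\zeta^4(\|\Sigma\|+L\sqrt d+d)$. Finally, $\mathbb E\zeta^4\le C(1+R^2/d)^2$, and the cost of drawing $Y$ is within the stated bound. ∎
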